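\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}

\title{Paying at the End:\\ A Short Completeness Proof for Coalition Strategies with Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzone and Naumov axiomatized the ability of a coalition to maintain a condition within a discounted budget. Their proof of strong completeness keeps track of the money that remains after each move. This paper gives a shorter proof of the same theorem, for any fixed discount factor in $(0,1)$ and the same class of possibly infinite, nondeterministic games with termination. Its canonical game has a clock and charges the agents only when it stops, so a coalition can repeat one action forever. As a result, the proof also covers memoryless and constant strategies.
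\end{abstract}

\section{Introduction}

Complete axiom systems are known for coalition logic~\cite{p02}, for ATL~\cite{ahk02,gd06}, and for coalition logic with bounded resources~\cite{alnr11}. Bozzone and Naumov~\cite{bn21} added discounting to this line of work. Their formula $[C]_x\phi$ says that coalition $C$ can keep $\phi$ true for as long as the game lasts without exceeding budget $x$, where a payment made after $i$ steps is weighted by $\gamma^i$. Their main theorem states that four axioms and two inference rules are strongly complete for this modality.

Much of their proof is accounting. Any transition of their canonical game may carry a charge. A strategy therefore has to subtract past payments from the budget and convert the balance into the money of the current step, and the same conversion has to be applied to formulae and to derivations. We know of no other proof of the theorem. In this paper we give one that does without this accounting.

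The idea can be seen in two games with a single agent. Both have states $0,1,2,\dots$ in which $p$ is true, and in both the agent must play the action {\em hold} to keep the game from moving to a state in which $p$ is false. Fix $\gamma\in(0,1)$ and let $c=1/(1-\gamma)$. In the first game, {\em hold} leads from state $k$ to state $k+1$ at cost $1$. Maintaining $p$ from state $0$ takes a budget of $1+\gamma+\gamma^2+\dots=c$, and the unspent part of this budget changes at every step.

\begin{figure}[ht]
\[
\begin{array}{lclclcl}
0 & \xrightarrow{\quad 0\quad} & 1 & \xrightarrow{\quad 0\quad} & 2 & \xrightarrow{\quad 0\quad} & \cdots\\[1mm]
\big\downarrow{\scriptstyle c} && \big\downarrow{\scriptstyle c/\gamma} && \big\downarrow{\scriptstyle c/\gamma^2} &&\\[1mm]
t && t && t &&
\end{array}
\]
\caption{Outcomes of the action {\em hold} in the second game, labeled with their costs.}\label{fig}
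\end{figure}

In the second game, shown in Figure~\ref{fig}, {\em hold} has two possible outcomes in state $k$. Either the game moves to state $k+1$ for free, or it stops in the terminal state $t$ and charges $c/\gamma^k$. Whenever this bill arrives, its discounted value is $c$. The agent again needs a budget of exactly $c$, but now the whole budget stays intact while the game goes on. Our canonical game is modeled on this second game.

Several ingredients of the proof come from earlier work. Letting agents vote for formulae is a standard device in coalition logics~\cite{gd06,nt17}, and votes that carry a number appear in~\cite{cn19,nr19}. From~\cite{bn21} we take the idea of passing a modal formula on to the next state and the idea of stopping the game to charge agents who offer too much. Our Lemma~\ref{key} is a streamlined form of the derivation in their Claim~2. Recording elapsed time or accumulated discount in the state is familiar from Markov decision processes; see, for example,~\cite{br14}. Our contribution is a canonical game in which the {\em only} charges are terminal ones, indexed by a clock, together with the induction lemma that this game makes possible.

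\section{Outline}

Sections~\ref{games}--\ref{semantics} recall the games, the language, and the semantics of~\cite{bn21}. Section~\ref{recall} defines two restricted kinds of strategies, and Section~\ref{axioms} recalls the logical system. The new proof is in Section~\ref{completeness}; it uses no result of~\cite{bn21}. Section~\ref{conclusion} compares the two proofs. The appendix verifies soundness, which the completeness proof does not need.

\section{Game Definition}\label{games}

Fix a discount factor $\gamma\in(0,1)$, a nonempty set of propositional variables, and a set $\mathcal A$ of agents, which may be infinite. Subsets of $\mathcal A$ are called coalitions. Arithmetic on real-valued functions is pointwise, and $x\le_C y$ means that $x(a)\le y(a)$ for all $a\in C$.

\begin{definition}\label{game}
A game $(W,t,\Delta,\epsilon,M,\pi)$ consists of a set $W$ of game states, a terminal state $t\notin W$, a set $\Delta$ of actions, an action $\epsilon\in\Delta$, a map $\pi$ from propositional variables to subsets of $W$, and a mechanism
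$$M\subseteq W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times(W\cup\{t\})$$
with two properties:
\begin{enumerate}
\item if $(w,\delta,u,w')\in M$ and $\delta(a)=\epsilon$, then $u(a)=0$;
\item for all $w\in W$ and $\delta\in\Delta^{\mathcal A}$, there are $u$ and $w'$ with $(w,\delta,u,w')\in M$.
\end{enumerate}
\end{definition}

We call an element $(w,\delta,u,w')$ of $M$ a {\em transition}. It leads from $w$ to $w'$ under the action profile $\delta$ and costs $u(a)$ to each agent $a$.

\begin{definition}
A play of length $n\ge0$ from a game state $w_0$ is a sequence $w_0,\delta_0,u_0,w_1,\dots,\delta_{n-1},u_{n-1},w_n$ such that $(w_i,\delta_i,u_i,w_{i+1})\in M$ for all $i<n$. Its discounted cost is the function $\sum_{i<n}u_i\gamma^i$.
\end{definition}

No transition leaves $t$, so $t$ can occur in a play only as the last state.

\section{Syntax}

The set $\Phi$ of formulae is generated by
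$$\phi::=p\mid\neg\phi\mid\phi\to\phi\mid[C]_x\phi,$$
where $p$ ranges over propositional variables, $C$ over coalitions, and $x$ over functions from $C$ to $[0,\infty)$.

\begin{definition}\label{divide}
For real $\mu>0$, the formula $\phi/\mu$ is obtained from $\phi$ by dividing the subscript of every modality by $\mu$.
\end{definition}

Thus, division fixes propositional variables and commutes with $\neg$ and $\to$. Also,
$$([C]_x\phi)/\mu=[C]_{x/\mu}(\phi/\mu),\qquad(\phi/\mu)/\nu=\phi/(\mu\nu),\qquad\phi/1=\phi.$$

\section{Semantics}\label{semantics}

\begin{definition}
A strategy $s$ of a coalition $C$ assigns an action $s(a,\lambda)$ to each agent $a\in C$ and each play $\lambda$. A play $w_0,\delta_0,u_0,\dots,w_n$ satisfies $s$ if $\delta_i(a)=s(a,(w_0,\delta_0,u_0,\dots,w_i))$ for all $i<n$ and all $a\in C$.
\end{definition}

\begin{definition}\label{sat}
For a game state $w$, let $w\Vdash p$ if $w\in\pi(p)$, and interpret $\neg$ and $\to$ classically. Let $w\Vdash[C]_x\phi$ if $C$ has a strategy $s$ such that, for every $n\ge 0$ and every play of length $n$ from $w$ that satisfies $s$,
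\begin{enumerate}
\item the discounted cost of the play is $\le_C x$, and
\item its last state $w_n$ is either $t$ or a game state with $w_n\Vdash\phi/\gamma^n$.
\end{enumerate}
Such a strategy is called a witness for $[C]_x\phi$ at $w$.
\end{definition}

The recursion is on the number of connectives and modalities, which division preserves. The division in item~2 reflects the convention that all budgets in a formula are quoted in the money of the state where the formula is evaluated.

\section{Perfect Recall Assumption}\label{recall}

The strategies above have {\em perfect recall}: they may consult the entire play. Call a strategy {\em memoryless} if $s(a,\lambda)$ depends only on $a$ and the last state of $\lambda$, and {\em constant} if it depends only on $a$. Allowing only memoryless or only constant strategies in Definition~\ref{sat} gives two further semantics. An example in~\cite[Section~6]{bn21} shows that the loss of memory can raise the budget that a coalition needs. Like that paper, we assume perfect recall by default. The other two semantics return in Corollary~\ref{cor}.

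\section{Axioms}\label{axioms}

The axioms of the system of~\cite{bn21} are the propositional tautologies and the following schemes:
\begin{enumerate}
\item Reflexivity: $[C]_x\phi\to\phi$;
\item Cooperation: $[C]_x(\phi\to\psi)\to([D]_y\phi\to[C\cup D]_{x\cup y}\psi)$, for disjoint $C$ and $D$;
\item Monotonicity: $[C]_x\phi\to[C]_y\phi$, for $x\le_C y$;
\item Transitivity: $[C]_x\phi\to[C]_x[C]_x\phi$.
\end{enumerate}
The rules are Modus Ponens and Necessitation, which infers $[C]_x\phi$ from $\phi$. The notation $\vdash\phi$ means that $\phi$ is a theorem of this system. The notation $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by Modus Ponens alone.

Let $\Omega$ be the family of all maximal consistent sets of formulae. We use three textbook facts of classical propositional logic. The second is Lindenbaum's lemma, which rests on Zorn's lemma because $\Phi$ may be uncountable. The third is the deduction theorem.
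\begin{itemize}
\item[(P1)] Each $Y\in\Omega$ contains all theorems and is closed under Modus Ponens. Moreover, $\neg\phi\in Y$ iff $\phi\notin Y$, and $\phi\to\psi\in Y$ iff $\phi\notin Y$ or $\psi\in Y$.
\item[(P2)] If $X\nvdash\psi$, then there is $Y\in\Omega$ such that $X\subseteq Y$ and $\psi\notin Y$.
\item[(P3)] If $X\vdash\psi$, then $\vdash\beta_1\to(\dots\to(\beta_n\to\psi))$ for some $n\ge0$ and distinct $\beta_1,\dots,\beta_n\in X$.
\end{itemize}

\section{Completeness}\label{completeness}

We first define the canonical game. A game state is a pair $(Y,k)$, where $Y\in\Omega$ and the integer $k\ge0$ is the {\em clock}. The terminal state $t$ is any other object, and $\pi(p)=\{(Y,k)\mid p\in Y\}$. An action is a pair from $\Delta=\Phi\times[0,\infty)$, whose components we call a {\em vote} and a {\em bid}. Let $\epsilon=(p_0,0)$ for some fixed propositional variable $p_0$.

Given an action profile $\delta\in\Delta^{\mathcal A}$, let $b_\delta(a)$ be the bid of agent $a$. Let $S_\delta$ be the set of formulae that $\delta$ {\em supports}:
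$$S_\delta=\{[D]_y\chi\in\Phi\mid\delta(a)=([D]_y\chi,\,y(a))\mbox{ for all }a\in D\}.$$

\begin{definition}\label{mechanism}
The transitions from a game state $(Y,k)$ under a profile $\delta$ are
\begin{enumerate}
\item a {\bf free} transition to $(Z,k+1)$, at cost $0$, for each $Z\in\Omega$ such that $Y\cap S_\delta\subseteq Z$;
\item one {\bf final} transition to $t$, at cost $b_\delta/\gamma^k$.
\end{enumerate}
\end{definition}

Informally, the game either carries the supported formulae of $Y$ forward unchanged, or stops and collects the bids with interest. Both requirements of Definition~\ref{game} hold: an agent who plays $\epsilon$ bids $0$ and so pays nothing, and the final transition always exists.

\begin{lemma}\label{key}
Let $Y\in\Omega$ and $[C]_x\psi\in\Phi$, and let $\delta$ be a profile such that $b_\delta\le_C x$ and $\delta(a)=\epsilon$ for all $a\notin C$. If $Y\cap S_\delta\vdash\psi$, then $[C]_x\psi\in Y$.
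\end{lemma}
\begin{proof}
By (P3), there are distinct $\beta_1,\dots,\beta_n\in Y\cap S_\delta$ with $\vdash\beta_1\to(\dots\to(\beta_n\to\psi))$. For any coalition $D$, write $[D]_b$ for the modality whose subscript is the restriction of $b_\delta$ to $D$. By the definition of $S_\delta$, each $\beta_i$ has the form $[D_i]_b\chi_i$, and all members of $D_i$ vote for $\beta_i$. Each agent has one vote, and the agents outside $C$ vote for $p_0$. Hence, $D_1,\dots,D_n$ are pairwise disjoint subsets of $C$. Let $D_0=C\setminus(D_1\cup\dots\cup D_n)$. By (P1),
\begin{align*}
&[D_0]_b(\beta_1\to(\dots\to(\beta_n\to\psi)))\in Y&&\mbox{by Necessitation,}\\
&[D_i]_b\beta_i\in Y\quad\mbox{for }1\le i\le n&&\mbox{by Transitivity and }\beta_i\in Y.
\end{align*}
Starting from the first formula, apply Cooperation $n$ times. The $i$-th application removes the premise $\beta_i$ and adds $D_i$ to the coalition, so the result is $[C]_b\psi\in Y$. Therefore, $[C]_x\psi\in Y$ by Monotonicity.
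\end{proof}

The induction lemma says that $Y$ describes the state $(Y,k)$ in the money of time $0$.

\begin{lemma}\label{induction}
For every formula $\phi$ and every game state $(Y,k)$, we have $(Y,k)\Vdash\phi/\gamma^k$ iff $\phi\in Y$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all game states at once. The case of a variable holds by the choice of $\pi$. The cases of $\neg$ and $\to$ follow from (P1), since division commutes with these connectives. Let $\phi=[C]_x\psi$, so that $\phi/\gamma^k=[C]_{x/\gamma^k}(\psi/\gamma^k)$.

Consider a play of length $n$ from $(Y,k)$. If it does not end in $t$, then all its transitions are free. It costs $0$ and ends in some state $(Z,k+n)$. By the induction hypothesis, that state satisfies $(\psi/\gamma^k)/\gamma^n=\psi/\gamma^{k+n}$ iff $\psi\in Z$. If the play ends in $t$, then only its last transition is charged. That transition is made at clock $k+n-1$ under some profile $\delta$, so the discounted cost of the play is
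$$\gamma^{n-1}\cdot b_\delta/\gamma^{k+n-1}=b_\delta/\gamma^k.$$
Thus, by Definition~\ref{sat}, a strategy of $C$ is a witness for $\phi/\gamma^k$ at $(Y,k)$ iff every play from $(Y,k)$ that satisfies it has the following properties:
\begin{itemize}
\item[(A)] if the play ends in a game state $(Z,m)$, then $\psi\in Z$;
\item[(B)] if the play ends in $t$ and its last profile is $\delta$, then $b_\delta\le_C x$.
\end{itemize}

\noindent$(\Leftarrow)$: Suppose that $\phi\in Y$. Let each $a\in C$ always play $(\phi,x(a))$. Then (B) holds by the choice of the bids. Every profile along the play supports $\phi$, so every free transition passes $\phi$ on. Hence, if the play ends in $(Z,m)$, then $\phi\in Z$, and $\psi\in Z$ by Reflexivity. This gives (A).

\smallskip
\noindent$(\Rightarrow)$: Suppose that $s$ is a witness. Let $\delta$ be the profile in which the members of $C$ make the first move that $s$ prescribes at $(Y,k)$ and everyone else plays $\epsilon$. Each transition from $(Y,k)$ under $\delta$ is a play that satisfies $s$. Property (B) for the final transition gives $b_\delta\le_C x$. Property (A) for the free transitions says that $\psi$ belongs to every $Z\in\Omega$ that includes $Y\cap S_\delta$. Hence, $Y\cap S_\delta\vdash\psi$ by (P2). Therefore, $\phi\in Y$ by Lemma~\ref{key}.
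\end{proof}

We can now derive the main theorem of~\cite{bn21}.

\begin{theorem}[strong completeness]\label{main}
For any $X\subseteq\Phi$ and $\phi\in\Phi$ with $X\nvdash\phi$, some game has a game state that satisfies every formula in $X$ and does not satisfy $\phi$.
\end{theorem}
\begin{proof}
By (P2), there is $Y\in\Omega$ such that $X\subseteq Y$ and $\phi\notin Y$. By Lemma~\ref{induction}, the formulae satisfied at the state $(Y,0)$ of the canonical game are exactly the members of $Y$.
\end{proof}

\begin{corollary}\label{cor}
Under each of the perfect recall, memoryless, and constant semantics, $X\vdash\phi$ iff in every game, every game state that satisfies all formulae in $X$ also satisfies $\phi$.
\end{corollary}
\begin{proof}
Part $(\Leftarrow)$ of Lemma~\ref{induction} produces a constant strategy, and part $(\Rightarrow)$ accepts any strategy. Hence, the proofs of Lemma~\ref{induction} and Theorem~\ref{main} apply to all three semantics without change. The converse implication is Theorem~\ref{sound} in the appendix.
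\end{proof}

\section{Conclusion}\label{conclusion}

We have proved the strong completeness theorem of~\cite{bn21} from two short lemmas. Three parts of the original argument are no longer needed.

First, no strategy has to compute a remaining budget, because nothing is spent while the game continues. The history-dependent strategy of their Lemma~4 and the induction on partial sums that verifies it give way to one repeated action. Second, the completeness proof never rescales a derivation or a member of a maximal consistent set, because the clock carries the discount. This removes their Lemma~2. Third, the costs are fixed by the bids. We therefore do not need the cost function that their Lemma~5 tailors to the formula being refuted, its case analysis, or its checks that the chosen transitions belong to the mechanism.

What remains of their Lemmas~1 and~3 and their Claim~2 is the single derivation in Lemma~\ref{key}. The simpler construction also shows that perfect recall, memoryless, and constant strategies have the same consequence relation in this language over the games of Definition~\ref{game}.

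\appendix

\section{Soundness}

Fix any of the three semantics of Section~\ref{recall}, and call a formula {\em valid} if it holds at every game state of every game. The arguments for the four axioms are those of~\cite{bn21}. We include them to check that they stay within each class of strategies.

\begin{lemma}\label{valid}
All axioms are valid.
\end{lemma}
\begin{proof}
Tautologies are valid because the connectives are classical. For Reflexivity, apply Definition~\ref{sat} to the play of length $0$. For Monotonicity, keep the same witness. For Cooperation, let each of the two disjoint coalitions follow its own witness. The joint strategy is memoryless or constant if both witnesses are. A play of length $n$ that satisfies it satisfies both witnesses, so it respects both budgets. Its last state, unless it is $t$, satisfies $\phi/\gamma^n\to\psi/\gamma^n$ and $\phi/\gamma^n$, and hence $\psi/\gamma^n$.

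For Transitivity, let $s$ be a witness for $[C]_x\phi$ at $w$. We show that $s$ is also a witness for $[C]_x[C]_x\phi$. The condition on costs is the same. Let $\lambda$ be a play of length $m$ from $w$ that satisfies $s$ and ends in a game state $v$. We need $v\Vdash[C]_{x/\gamma^m}(\phi/\gamma^m)$.

For a play $\rho$ from $v$, let $\lambda\rho$ be the play obtained by joining $\lambda$ and $\rho$ at $v$, and put $s'(a,\rho)=s(a,\lambda\rho)$. On all other plays, let $s'$ agree with $s$. If $s$ is memoryless or constant, then $s'=s$. Now suppose that a play $\rho$ of length $n$ from $v$ satisfies $s'$ and has discounted cost $z$. Then $\lambda\rho$ satisfies $s$. Since costs are non-negative, $\gamma^m z\le_C x$. Also, the last state of $\rho$ is $t$ or satisfies $\phi/\gamma^{m+n}=(\phi/\gamma^m)/\gamma^n$. Thus, $s'$ is the required witness at $v$.
\end{proof}

\begin{theorem}[strong soundness]\label{sound}
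Under each of the three semantics, if $X\vdash\phi$ and a game state satisfies all formulae in $X$, then it satisfies $\phi$.
\end{theorem}
\begin{proof}
Modus Ponens preserves truth at a state, so it suffices to show that theorems are valid. We prove by induction on the derivation of a theorem $\phi$ that $\phi/\mu$ is valid for every $\mu>0$. Division turns an axiom into an axiom, so Lemma~\ref{valid} covers the base case. The step for Modus Ponens holds because division commutes with $\to$. Finally, suppose that $[C]_x\psi$ is obtained from $\psi$ by Necessitation. The constant strategy $\epsilon$ costs the members of $C$ nothing, and each formula $(\psi/\mu)/\gamma^n=\psi/(\mu\gamma^n)$ is valid by the induction hypothesis. Hence, this strategy is a witness for $([C]_x\psi)/\mu$ at every game state.
\end{proof}

\end{document}
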